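# A percolation proof of rapid mixing for dismantleable constraint graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a dismantleable constraint graph $H$ and a degree bound $\Delta$. Dyer, Jerrum and Vigoda showed that, for suitably chosen positive weights on the colors, a variant of the Glauber dynamics mixes in $O(n\log n)$ steps on the $H$-colorings of any $n$-vertex graph of maximum degree at most $\Delta$. They deduced a bound of $O(n^2)$ for the Glauber dynamics itself, and conjectured $O(n\log n)$. We give a short, self-contained proof of their theorem by counting paths in space-time. It needs neither a metric on colorings nor path coupling. The same proof applies directly to the Glauber dynamics, and gives the conjectured $O(n\log n)$ bound for suitably chosen positive fugacities that do not depend on the input graph.

## 1 Introduction

Let $G=(V_G,E_G)$ be a simple graph with $n$ vertices and maximum degree at most $\Delta$. Let $H=(V_H,E_H)$ be a graph with $h$ vertices, called *colors*, in which loops are allowed. We write $\sim$ for adjacency in either graph, and $N[v]$ for the set consisting of $v\in V_G$ and its neighbors. An *$H$-coloring* is a map $\sigma:V_G\to V_H$ that sends edges to edges. We assume throughout that the set $\Omega$ of $H$-colorings is nonempty. Positive *fugacities* $\lambda(c)$ define the *Gibbs distribution* on $\Omega$,
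$$\pi(\sigma)\propto\prod_{v\in V_G}\lambda(\sigma(v)).$$

Call a color *valid* at $v$ if it is adjacent to the current colors of all neighbors of $v$. One step of the *Glauber dynamics* is as follows.

G1. Select a uniformly random vertex $v$, and let $S$ be the set of colors valid at $v$.

G2. Draw $c\in S$ with probability proportional to $\lambda(c)$, and give $v$ the color $c$.

Brightwell and Winkler [2] showed that this chain is irreducible for every $G$ precisely when $H$ is *dismantleable*. Irreducibility does not guarantee fast convergence, as the slow-mixing results of Cooper, Dyer and Frieze [5] show. Dyer, Jerrum and Vigoda [7] proved that, for dismantleable $H$ and fixed $\Delta$, one can always choose the fugacities so that convergence is fast. Their main theorem is an $O(n\log n)$ mixing bound for a variant chain, proved by path coupling [4] in a weighted metric on colorings. A comparison of Dirichlet forms [6] then gives $O(n^2)$ for the Glauber dynamics. They conjectured that $O(n\log n)$ holds there too, and we know of no earlier proof of this. An approach through strong spatial mixing is not available in general: Briceño and Pavlov [3] found dismantleable graphs for which no choice of weights gives that property on all input graphs.

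We treat both chains with one argument. For suitable weights, an update almost always produces either the least color or a color below the largest one nearby. Any color other than the least can therefore be traced, in fewer than $h$ moves, to a place where an update was unusual or overdue. Two coupled copies can disagree only where one of them has such a color. So a lasting disagreement requires a long chain of rare events, and a union bound shows that such a chain is unlikely.

From [7] we take the variant chain, the use of rapidly decreasing weights, and the separation of likely from unlikely moves, but none of the estimates. Bounding disagreements by percolation is the method of van den Berg and Maes [1], and following dependence backwards in time is familiar from the work of Lubetzky and Sly [8]. The closest precedent for our argument is the theorem of Marcovici, Sablik and Taati [9, Theorem 3.9] that small random perturbations of a nilpotent cellular automaton on $\mathbb Z^d$ are ergodic. Our contribution is to observe that dismantleability makes both chains behave like such a perturbation, with overdue updates counted as noise. The proof uses no result from these papers.

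## 2 Definitions and results

As in [7], $H$ is *dismantleable* if its colors can be numbered $0,1,\dots,h-1$ so that each $c>0$ has a *parent* $p(c)<c$ satisfying
$$c'\le c\ \text{ and }\ c'\sim c\quad\Longrightarrow\quad c'\sim p(c). \tag{1}$$
Fix such a numbering and such parents, and put $p(0)=0$. Let
$$R(b)=\{b,\,p(b)\}\cup\{c:p(c)=b\}.$$
Given positive *weights* $\mu(c)$, one step of the *variant dynamics* of [7] is as follows.

V1. Select a uniformly random vertex $v$, and let $b$ be its color.

V2. Draw $c\in R(b)$ with probability proportional to $\mu(c)$.

V3. If $c$ is valid at $v$, give $v$ the color $c$. Otherwise change nothing.

The Glauber dynamics satisfies detailed balance with respect to $\pi$, because $S$ does not depend on the color of $v$. So does the variant dynamics, if $\pi$ is defined by the fugacities $\lambda(c)=\mu(c)\mu(R(c))$, where $\mu(R(c))$ is the total weight of $R(c)$. Indeed, the relation $c\in R(b)$ is symmetric, and so is the expression $\lambda(b)\mu(c)/\mu(R(b))=\mu(b)\mu(c)$.

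For either chain, with transition matrix $P$, the *mixing time* $T(\varepsilon)$ is the least $t$ such that the total variation distance $d_{\mathrm{TV}}(P^t(\sigma,\cdot),\pi)$ is at most $\varepsilon$ for every $\sigma\in\Omega$.

We use three constants, which depend only on $\Delta$ and $h$:
$$M=(3\Delta+3)^{2h},\qquad s=\lceil 1+\ln 4M\rceil,\qquad \theta=\frac1{4hsM}.$$
Call a positive function $\nu$ on the colors *steep* if $\nu(c)\le\theta\,\nu(p(c))$ for all $c>0$.

**Theorem 1** *Let $H$ be dismantleable, and let $G$ be an $H$-colorable graph with $n$ vertices and maximum degree at most $\Delta$. Both the variant dynamics with steep weights and the Glauber dynamics with steep fugacities satisfy*
$$T(\varepsilon)\le 2hs\,n\,\lceil\log_2(n/\varepsilon)\rceil\qquad(0<\varepsilon<1).$$

The function $c\mapsto\theta^c$ is steep, which gives the following.

**Corollary 2** *For dismantleable $H$ there are weights and fugacities, depending only on $\Delta$ and $h$, for which both chains have $T(\varepsilon)=O\big(n(\log n+\log\varepsilon^{-1})\big)$ on all $H$-colorable graphs of maximum degree at most $\Delta$.*

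For the variant dynamics this is Theorem 1 of [7]. For the Glauber dynamics it improves Corollary 2 of [7] to the bound conjectured there. Those statements assert only that suitable weights exist. Our ratio $\theta$ is smaller than the ratio $1/(2(\Delta+2)^{h+1}+1)$ used in the proof in [7], and we make no claim about that particular value.

## 3 Coupling

Fix either chain, with steep weights or fugacities. Dismantleability is used only in the next lemma.

Given a coloring $\sigma\in\Omega$ and a vertex $v$, call a color $c$ *high* if $c>0$ and $c\ge\sigma(w)$ for all $w\in N[v]$.

**Lemma 3** *If a step from $\sigma$ selects $v$, then the resulting color of $v$ is high with probability at most $h\theta$.*

*Proof.* By (1), if a high color $c$ is valid at $v$, then so is $p(c)$.

Both chains draw a color from a set, $S$ or $R(b)$, with probability proportional to a steep function. A color $c>0$ whose parent also belongs to that set is drawn with probability at most $\theta$. So it suffices to show that a high result requires drawing such a color.

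For the Glauber dynamics, this is our first observation. For the variant dynamics, every member of $R(b)$ other than $p(b)$ is such a color, so suppose $p(b)$ is drawn. If $b$ is not high, then neither of the possible results $b$ and $p(b)$ is high. If $b$ is high, then $p(b)$ is valid and is accepted, and it is not high because $p(b)<b=\sigma(v)$. ∎

We run two copies $(X_t)$ and $(Y_t)$ of the chain with the same randomness. Step $t$, which leads from time $t-1$ to time $t$, uses a uniform vertex $v_t$ and a uniform number $U_t\in(0,1]$, all these choices being independent. In each copy, $v_t$ receives the $U_t$-quantile of the distribution of its new color. That is, it receives the least $c$ such that the new color is at most $c$ with probability at least $U_t$.

Call step $t$ *noisy* if $U_t>1-h\theta$, and *quiet* otherwise. The coupling has two properties.

**(A)** *If $X_t(w)\ne Y_t(w)$ and $t\ge1$, then $X_{t-1}$ and $Y_{t-1}$ differ somewhere in $N[w]$.*

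This holds because an update at $w$ depends only on $U_t$ and the colors on $N[w]$.

**(B)** *If step $t$ is quiet and leaves $v_t$ with color $c>0$ in one copy, then in that copy some vertex of $N[v_t]$ had a color greater than $c$ at time $t-1$.*

Indeed, the colors that are not high form an initial segment, which has probability at least $1-h\theta$ by Lemma 3. So a quiet step never produces a high color.

Take $X_0=\sigma$ arbitrary, and draw $Y_0$ independently from $\pi$. Then $Y_t$ has distribution $\pi$ for every $t$, and hence
$$d_{\mathrm{TV}}(P^t(\sigma,\cdot),\pi)\le\Pr[X_t\ne Y_t]. \tag{2}$$

## 4 Proof of Theorem 1

Divide the steps into blocks of length $m=sn$. For $j\ge1$, block $j$ consists of steps $(j-1)m+1,\dots,jm$ and *spans* the times $(j-1)m,\dots,jm$. Block $0$ has no steps and spans time $0$.

A *cell* is a pair $(v,j)$ consisting of a vertex and a block. It is *idle* if no step of block $j$ selects $v$, and *noisy* if some noisy step of block $j$ selects $v$. It is *bad* if it is idle or noisy. In particular, every cell in block $0$ is bad.

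Make the cells into a graph by joining $(v,j)$ to $(w,j')$ whenever $w\in N[v]$ and $|j-j'|\le1$. A closed neighborhood in this graph has at most $3\Delta+3$ cells, so a ball of radius $2h$ has at most $M$.

We first show that nonzero colors occur only near bad cells.

**Lemma 4** *If, in either copy, $v$ has color $c>0$ at a time spanned by block $j$, then there is a bad cell within distance $h-c$ of $(v,j)$.*

*Proof.* Use downward induction on $c$. Since $h-c\ge1$, we may assume that neither $(v,j)$ nor $(v,j-1)$ is bad. Then the most recent step to select $v$ lies in a block $j'\in\{j-1,j\}$ and is quiet. By (B), some $w\in N[v]$ had a color greater than $c$ just before that step, at a time spanned by block $j'$. If $c=h-1$ this is impossible. Otherwise, induction gives a bad cell within distance $h-c-1$ of $(w,j')$, and $(w,j')$ is within distance $1$ of $(v,j)$. ∎

Next we show that bad cells are rare.

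**Lemma 5** *Any $k$ distinct cells outside block $0$ are all bad with probability at most $(2M)^{-k}$.*

*Proof.* Label each of the cells "idle" or "noisy", in one of $2^k$ ways. Suppose a given block has $\alpha$ cells labeled idle and $\beta\le n$ labeled noisy. For these labels to be correct, $\beta$ of its steps must be noisy and select $\beta$ prescribed vertices, while the other $m-\beta\ge(s-1)n$ steps avoid $\alpha$ prescribed vertices. The probability of this is at most
$$m^\beta\Big(\frac{h\theta}{n}\Big)^{\beta}\Big(1-\frac\alpha n\Big)^{(s-1)n}\le(sh\theta)^\beta e^{-(s-1)\alpha}\le(4M)^{-\alpha-\beta}.$$
Different blocks are independent, so the total probability is at most $2^k(4M)^{-k}$. ∎

Now let $k=\lceil\log_2(n/\varepsilon)\rceil$ and $L=2hkm$, and suppose that $X_L\ne Y_L$. By (A), there are vertices $w_L,w_{L-1},\dots,w_0$ with $X_t(w_t)\ne Y_t(w_t)$ and $w_{t-1}\in N[w_t]$. The cells $z_t=(w_t,\lceil t/m\rceil)$ lead from block $2hk$ to block $0$, with consecutive cells equal or adjacent.

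At least one of $X_t(w_t)$ and $Y_t(w_t)$ is nonzero. By Lemma 4, we can therefore replace each $z_t$ by a bad cell within distance $h-1$, keeping $z_0$, which is already bad. Erasing loops from the resulting sequence leaves distinct bad cells $g_1,g_2,\dots$, the last of which is in block $0$. With $g_0=z_L$, each $g_i$ is at distance less than $2h$ from $g_{i-1}$. Since $g_0$ is in block $2hk$, the cells $g_1,\dots,g_k$ exist and lie outside block $0$.

There are $n$ choices for $g_0$, and at most $M$ for each later cell. A union bound and Lemma 5 give
$$\Pr[X_L\ne Y_L]\le nM^k(2M)^{-k}=n2^{-k}\le\varepsilon.$$
By (2), $T(\varepsilon)\le L=2hs\,n\lceil\log_2(n/\varepsilon)\rceil$. ∎

## References

[1] J. van den Berg and C. Maes. Disagreement percolation in the study of Markov fields. *Ann. Probab.*, 22(2):749–763, 1994.

[2] G. R. Brightwell and P. Winkler. Gibbs measures and dismantlable graphs. *J. Combin. Theory Ser. B*, 78(1):141–166, 2000.

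[3] R. Briceño and R. Pavlov. Strong spatial mixing in homomorphism spaces. *SIAM J. Discrete Math.*, 31(3), 2017. arXiv:1510.01453.

[4] R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. In *38th Annual Symposium on Foundations of Computer Science*, pages 223–231. IEEE, 1997.

[5] C. Cooper, M. Dyer and A. Frieze. On Markov chains for randomly $H$-coloring a graph. *J. Algorithms*, 39(1):117–134, 2001.

[6] P. Diaconis and L. Saloff-Coste. Comparison theorems for reversible Markov chains. *Ann. Appl. Probab.*, 3(3):696–730, 1993.

[7] M. Dyer, M. Jerrum and E. Vigoda. Rapidly mixing Markov chains for dismantleable constraint graphs. In *Proceedings of RANDOM 2002*, Lecture Notes in Computer Science vol. 2483. Springer, 2002. doi:10.1007/3-540-45726-7_6.

[8] E. Lubetzky and A. Sly. Information percolation and cutoff for the stochastic Ising model. *J. Amer. Math. Soc.*, 29(3):729–774, 2016.

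[9] I. Marcovici, M. Sablik and S. Taati. Ergodicity of some classes of cellular automata subject to noise. *Electron. J. Probab.*, 24, 2019. arXiv:1712.05500.
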